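# Lower bounds on transport in a strong, steady, incompressible random velocity field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a particle that diffuses while carried by the time-independent, band-limited Gaussian velocity field of Chalker and Wang, in the incompressible case and in dimension $d\ge3$. At large Péclet number Pe, their mean-field propagator gives a transient $\langle r^2\rangle\sim t^{2/d}$, followed by spreading at the molecular rate $D$. We prove lower bounds showing that this description cannot be made exact. Up to powers of $\log\mathrm{Pe}$, the mean-square displacement is at least $t^{(d-2)/(d-1)}$ for $d\ge4$, and its running maximum is at least $t^{5/7}$ for $d=3$. The ratio $D_{\rm eff}/D$ diverges with Pe in every $d\ge3$. For $d\ge5$ it is at least $\mathrm{Pe}^{1-1/(d-3)}$, again up to logarithms. In three dimensions the ratio diverges for every smooth stationary incompressible flow of finite variance and sublinear growth that is non-zero almost everywhere. A periodic example shows that this last statement fails for $d\ge4$.

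## I. Introduction

This paper concerns the distance travelled by a particle in a frozen random flow when advection is much stronger than molecular diffusion. There are two reasons to ask for lower bounds on it.

The first comes from the work of Chalker and Wang [1], who treated the Fokker-Planck operator for such a flow in the self-consistent Born approximation. They noted that the approximation is controlled only at weak disorder. Used as a mean-field theory at strong disorder, it led them to a transient law $\langle r^2\rangle\sim t^{2/d}$. We ask whether this law can be turned into a theorem.

The second reason is an older question, going back to Kraichnan [2]: does a smooth, steady Gaussian flow of zero mean transport particles efficiently as $D\to0$? Simulations in three dimensions suggest that it does [2,3]. The difficulty is that the particle follows a nearly deterministic streamline, which might wind indefinitely in a small region.

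For $d\ge3$, motion in the incompressible flow is known to be diffusive at long times [4,5], and the effective diffusivity lies between $D$ and $D(1+C\,\mathrm{Pe}^2)$ [6]. We know of no earlier proof for this ensemble that $D_{\rm eff}/D$ is unbounded. More is known in other settings. Fannjiang and Papanicolaou studied planar flows at large Pe [7]. For periodic flows, Zlatoš characterised bounded enhancement by the existence of certain first integrals [8]. When long wavelengths make the diffusivity infinite, superdiffusion has been proved by resolvent methods [9] and by renormalization [10]. That infrared divergence is absent here.

Our main argument is statistical. If a uniform drift is added to an incompressible flow, the mean velocity of the particle changes by exactly that drift. The displacement is therefore an unbiased estimator of the drift, and the Cramér-Rao inequality bounds its variance from below. This inequality has been used for currents in a fixed environment [12], and shifting the disorder is a familiar way to bound fluctuations [13]. In our problem the Fisher information, after averaging over the flow, is controlled by the hydrodynamic added mass of a tube around the trajectory. We bound that mass geometrically.

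For the long-time result in three dimensions we use a separate argument. It combines a stationary version of the criterion in [8] with a null Lagrangian, a device familiar from the theory of composites [14].

Section II defines the model, states the results and derives the information inequality. Section III applies it to the mean-square displacement. Section IV treats the effective diffusivity in three and four dimensions, and Sec. V compares the results with mean-field theory. Two constructions are given in appendices.

## II. Model and principle of the proof

The particle obeys
$$dX_t=V(X_t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad X_0=0,$$
where $W$ is a Brownian motion in $\mathbb R^d$, $d\ge3$, independent of $V$. Angular brackets denote the average over both. By *the Gaussian flow* we mean the centred Gaussian field with
$$\langle V_i(x)V_j(0)\rangle=\int_{|k|\le1}\frac{d^dk}{(2\pi)^d}\Big(\delta_{ij}-\frac{k_ik_j}{k^2}\Big)e^{ik\cdot x}.\tag{1}$$
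This is the ensemble of [1] with $\Gamma_2=0$. Lengths are in units of the inverse cut-off $\Lambda^{-1}$ and velocities in units of $U=[(2\pi\Lambda)^d\Gamma_1]^{1/2}$, so that $\epsilon=D\Lambda/U=1/\mathrm{Pe}$.

Set
$$\sigma^2(t)=\langle|X_t|^2\rangle,\qquad D(\lambda)=\frac{\lambda^2}{2d}\int_0^\infty e^{-\lambda t}\sigma^2(t)\,dt,\qquad D_{\rm eff}=\liminf_{\lambda\to0}D(\lambda).$$
Thus $D_{\rm eff}=\lim_{t\to\infty}\sigma^2(t)/(2dt)$ whenever that limit exists.

We call a random field *admissible* if it is stationary, smooth and divergence-free, with $\langle|V(0)|^2\rangle<\infty$ and $|V(x)|=o(|x|)$ at infinity almost surely. The Gaussian flow is admissible. So is any smooth periodic incompressible flow, shifted uniformly at random. We use two standard facts about admissible flows.

* **(F1)** The diffusion does not explode and preserves Lebesgue measure. Consequently the field seen from the particle, $V(X_t+\cdot)$, is a stationary process with the law of $V$ at each time, and $X$ has stationary increments. The time-reversed process is the one with drift $-V$ [5,15].
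* **(F2)** For every realisation of $V$, the transition density is at most $C(\epsilon t)^{-d/2}$ [16].

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$. We write
$$\mathcal L=1+\log(1/\epsilon),\qquad c_\epsilon=c\,\mathcal L^{-2d-4},\qquad X_t^*=\max_{s\le t}|X_s|.$$

**Theorem 1.** *Let $V$ be the Gaussian flow, $0<\epsilon\le1$ and $t\ge1$. If $d\ge4$, then*
$$\sigma^2(t)\ge c_\epsilon\max\big\{t^{(d-2)/(d-1)},\ \epsilon^{1/(d-3)}\,t\big\}.\tag{2}$$
*If $d=3$, then*
$$\max_{s\le t}\sigma^2(s)\ge c_\epsilon t^{5/7},\qquad\langle(X_t^*)^2\rangle\ge c_\epsilon t^{3/4},\qquad\langle(X_t^*)^3\rangle^{2/3}\ge c_\epsilon t^{4/5}.\tag{3}$$

**Theorem 2.** *For the Gaussian flow in every $d\ge3$, $D_{\rm eff}/\epsilon\to\infty$ as $\epsilon\to0$. For $d\ge5$ and $\epsilon\le1$, $D_{\rm eff}\ge c_\epsilon\,\epsilon^{1/(d-3)}$.*

**Theorem 3.** *For $d=3$, $D_{\rm eff}/\epsilon\to\infty$ as $\epsilon\to0$ for every admissible flow with $V(0)\ne0$ almost surely. For every $d\ge4$ there is a smooth periodic incompressible flow, non-zero almost everywhere, for which $D_{\rm eff}/\epsilon$ is bounded.*

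We now derive the information inequality. Let $\mathcal H$ be the space of real divergence-free fields in $L^2(\mathbb R^d)$ whose Fourier transform is supported in $|k|\le1$. If $(h_j)$ is an orthonormal basis of $\mathcal H$, the Gaussian flow is $V=\sum_jg_jh_j$, with independent standard normal coefficients. To a trajectory we attach the number
$$J_t=\inf_{h\in\mathcal H}\Big\{\int|h|^2dx+\frac1{2\epsilon}\int_0^t|e_1-h(X_s)|^2ds\Big\},\tag{4}$$
where $e_1$ is the first coordinate vector. It measures how hard it is for the random flow to imitate a uniform drift along that trajectory.

**Lemma 1.** *For the Gaussian flow, $\sigma^2(t)\,\langle J_t\rangle\ge t^2$.*

*Proof.* Replace $V$ by $V+ae_1$, with $a$ real. By Girsanov's formula, the law of the path up to time $t$, averaged over $V$, has density
$$p_a(X)=\mathbb E_g\exp\Big[\frac1{2\epsilon}\int_0^t(V+ae_1)(X_s)\cdot dX_s-\frac1{4\epsilon}\int_0^t|V+ae_1|^2(X_s)\,ds\Big]$$
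relative to the law of $\sqrt{2\epsilon}\,W$.

The exponent is quadratic in $(g,a)$. The sum $\sum_j|h_j(x)|^2$ is a finite constant. Hence the coefficients linear in $g$ are square-summable for almost every path, and the matrix $Q_{jk}=(2\epsilon)^{-1}\int_0^t(h_j\cdot h_k)(X_s)\,ds$ has finite trace. The Gaussian integral is therefore
$$p_a=\det(1+Q)^{-1/2}\exp\ \sup_{g\in\ell^2}\big[\text{exponent}-\tfrac12|g|^2\big].$$
The supremum is a quadratic polynomial in $a$, with leading coefficient $-J_t/2$. So $p_a/p_0=\exp(aS-a^2J_t/2)$ for some function $S$ of the path.

Normalisation of $p_a$, and (F1) applied to $V+ae_1$, give
$$\big\langle e^{aS-a^2J_t/2}\big\rangle=1,\qquad\big\langle(e_1\cdot X_t)\,e^{aS-a^2J_t/2}\big\rangle=at.$$
Since $0\le J_t\le t/(2\epsilon)$, the first identity shows that $S$ has all exponential moments. We may thus differentiate at $a=0$, obtaining $\langle S^2\rangle=\langle J_t\rangle$ and $\langle(e_1\cdot X_t)S\rangle=t$. The Cauchy-Schwarz inequality completes the proof. ∎

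The choice $h=0$ in (4) gives only molecular diffusion. To improve on it we need an incompressible field of small norm that equals $e_1$ near the trajectory.

## III. Application to the mean-square displacement

Such a field must return its flux through the space that the trajectory has not visited. We measure the obstruction to this as follows. Let $A$ be a finite union of closed balls. Let $\alpha_A(x)$ be the fraction of directions in which a ray from $x$ meets $A$, so that $\alpha_A=1$ on $A$. Put
$$v(A)=\big|\{x:\alpha_A(x)\ge\alpha_0\}\big|,\qquad\alpha_0=3^{-d}/4.$$

**Lemma 2.** *There is a compactly supported field $u$, divergence-free in the sense of distributions, such that $u=e_1$ almost everywhere on $A$ and $\int|u|^q\le C_q\,v(A)$ for every integer $q\ge1$.*

The proof is in Appendix A.

Fix a length $\ell\ge1$ and a time step $\tau\le t$. We apply the lemma to
$$A=\bigcup_{0\le j<n}\overline{B(x_j,\ell)},\qquad x_j=X_{j\tau},\qquad n=\lceil t/\tau\rceil,$$
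and write $v=v(A)$.

**Lemma 3.** *Let $m(\rho)$ be the number of indices $j<n$ with $|x_j|>\rho$. For every path and every $\rho\ge0$,*
$$v\le C(\rho+\ell)^d+C\ell^d\,m(\rho)^{d/(d-1)}.\tag{5}$$
*If $d\ge4$ and $\kappa=\ell^2/(\epsilon\tau)\ge1$, then also*
$$\langle v\rangle\le C\,n\,\ell^d\,\kappa^{1/(d-3)}.\tag{6}$$

*Proof.* For $s=1,2,4,\dots$, let $N_s(x)$ count the indices $j<n$ with $|x_j-x|\le s\ell$. Adding the solid angles of the balls gives
$$\alpha_A\le C\sum_ss^{1-d}N_s.$$
Split the sum at a number $r\ge1$. Since $\int N_s\,dx=Cn(s\ell)^d$, the terms with $s\le r$ have total integral at most $Cn\ell^dr$. They therefore contribute more than $\alpha_0/4$ only on a set of volume at most $Cn\ell^dr$.

The terms with $s>r$ contribute at most $Cnr^{1-d}$. This is below $\alpha_0/4$ when $r$ is a large multiple of $n^{1/(d-1)}$. So any $n$ balls of radius $\ell$ subtend a fraction $\alpha_0/2$ or more only on a set of volume at most $C\ell^dn^{d/(d-1)}$. Apply this to the $m(\rho)$ distant balls. The other balls lie within distance $\rho+\ell$ of the origin, and so subtend less than $\alpha_0/2$ outside $B(0,C(\rho+\ell))$. This proves (5).

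For (6) we estimate the terms with $s>r$ differently. By (F2), for any flow and any starting point, the expected number of sample times spent in a ball of radius $s\ell$ is at most
$$1+\sum_{j\ge1}\min\{1,C(\kappa s^2/j)^{d/2}\}\le C\kappa s^2.$$
Order the three times in $N_s^3$ and use the Markov property twice. This gives
$$\Big\langle\int(s^{1-d}N_s)^3dx\Big\rangle\le Cs^{3-3d}\,n(s\ell)^d(\kappa s^2)^2=Cn\ell^d\kappa^2s^{7-2d}.$$
For $d\ge4$ the power of $s$ is negative. By the inequalities of Minkowski and Markov, the terms with $s>r$ contribute more than $\alpha_0/4$ on a set of mean volume at most $Cn\ell^d\kappa^2r^{7-2d}$. For $r=\kappa^{1/(d-3)}$ this equals $Cn\ell^dr$, which proves (6). ∎

The field $u$ is not band-limited, so it has to be smoothed. Write $\ell=Rb$ with $R,b\ge1$, and set
$$\eta=e^{-\sqrt R/2}+\sup_{s\le\tau}\mathbb P(|X_s|>\ell/2).$$

**Lemma 4.** *For the Gaussian flow,*
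$$\langle J_t\rangle\le C\langle v\rangle+\frac{Ct}{\epsilon}\,\eta^{4/5}\Big(1+\frac{b^{2-d}\langle v\rangle}{\epsilon t}\Big)^{1/10}.\tag{7}$$

*Proof.* Let $\omega(x)=e^{-|x|^{1/2}}$. Choose a real function $\varphi$ with $\int\varphi=1$, $|\varphi|\le C\omega$ and $\hat\varphi$ supported in the unit ball. The transform of an even Gevrey bump of order $3/2$ will do. Put $\varphi_b=b^{-d}\varphi(\cdot/b)$, and define $\omega_b$ in the same way. Then $h=\varphi_b*u$ lies in $\mathcal H$, and $\int|h|^2\le Cv$.

Since $e_1-u$ vanishes on $A$, the Cauchy-Schwarz inequality gives
$$|e_1-h(X_s)|^2\le Cw_s\big[1+(\omega_b*|u|^2)(X_s)\big],\qquad w_s=\int_{A^c}\omega_b(X_s-y)\,dy.$$
We always have $w_s\le C$. If $X_s$ is within $\ell/2$ of the latest sample point, then $w_s\le Ce^{-\sqrt R/2}$. By (F1), both $\langle w_s\rangle$ and $\langle w_s^{5/4}\rangle$ are at most $C\eta$.

Let $T(y)=\int_0^t\omega_b(X_s-y)\,ds$. The function $\omega_b*\omega_b$ has integral at most $C$ and supremum at most $Cb^{-d}$. Hence (F2) gives
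$$\Big\langle\int T^2\Big\rangle\le Ct\int_0^\infty\min\{b^{-d},(\epsilon s)^{-d/2}\}\,ds\le\frac{Ct\,b^{2-d}}\epsilon.$$
Jensen's inequality and Lemma 2 with $q=20$ give
$$\int_0^t(\omega_b*|u|^2)^5(X_s)\,ds\le C\int|u|^{10}\,T\le C\Big(v\int T^2\Big)^{1/2}.$$
By Hölder's inequality in time, every path therefore satisfies
$$J_t\le Cv+\frac C\epsilon\int_0^tw_s\,ds+\frac C\epsilon\Big(\int_0^tw_s^{5/4}ds\Big)^{4/5}\Big(v\int T^2\Big)^{1/10}.$$
Averaging, with Hölder exponents $5/4$, $10$ and $10$, yields (7). ∎

*Proof of Theorem 1.* Take $b=\tau=1$ and $\ell=R=64\mathcal L^2$. For $s\le1$, (F1) and Jensen's inequality give $\langle e^{|X_s|}\rangle\le C$. Thus $\eta\le C\epsilon^4$, and Lemmas 1 and 4 give
$$t^2\le C\sigma^2(t)\,\big(t+\langle v\rangle\big).\tag{8}$$

For $d\ge4$, use (5) with $\rho=0$ and (6) with $\kappa=\ell^2/\epsilon$. They give
$$\langle v\rangle\le C\ell^{d+2}\,t\,\min\{t^{1/(d-1)},\epsilon^{-1/(d-3)}\},$$
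and (2) follows.

For $d=3$, let $Y=\sum_{j<n}|x_j|^2$ and $\sigma_*^2=\max_{s\le t}\sigma^2(s)$. With $\rho=Y^{1/4}$ we have $m(\rho)\le Y^{1/2}$, so (5) gives $v\le C\ell^3(1+Y^{3/4})$. Since $\langle Y\rangle\le2t\sigma_*^2$, inequality (8) becomes
$$t^2\le C\ell^3\sigma_*^2\big[t+(t\sigma_*^2)^{3/4}\big].$$
Whichever term in the bracket is larger, $\sigma_*^2\ge c\ell^{-3}t^{5/7}$.

The choices $\rho=X_t^*$ and $\rho=0$ in (5) give instead
$$v\le C\ell^3\min\{(1+X_t^*)^3,\,t^{3/2}\}\le C\ell^3(1+X_t^*)^2\,t^{1/2}.$$
With $M_2=\langle(X_t^*)^2\rangle$ and $M_3=\langle(X_t^*)^3\rangle^{2/3}$, it follows from (8) that
$$t^2\le C\ell^3M_2\,(t+t^{1/2}M_2),\qquad t^2\le C\ell^3M_3\,(t+M_3^{3/2}).$$
These imply the other two bounds in (3). ∎

The part of Theorem 2 concerning $d\ge5$ follows from (2) and the definition of $D_{\rm eff}$.

## IV. Effective diffusivity in three and four dimensions

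For $d=3$ and $d=4$ we argue by contradiction. The first step is to show that bounded enhancement forces the flow to conserve $d$ quantities whose gradients average to the coordinate vectors. For periodic flows this is part of the criterion in [8].

Let $V$ be admissible, and let $\chi_i(x)=\int_0^\infty e^{-\lambda t}\,\mathbb E_xV_i(X_t)\,dt$, where $\mathbb E_x$ averages over paths started at $x$ in a fixed flow. The field $\chi_i$ is stationary and has finite variance by (F1). It is locally bounded because $V$ grows sublinearly. It is therefore a smooth solution of
$$\lambda\chi_i-\epsilon\Delta\chi_i=V\cdot(e_i+\nabla\chi_i).\tag{9}$$
We claim that
$$d\,D(\lambda)=\sum_i\Big[\lambda\langle\chi_i^2\rangle+\epsilon\langle|e_i+\nabla\chi_i|^2\rangle\Big].\tag{10}$$

To see this, consider
$$N_t=\int_0^te^{-\lambda s}dX_s+e^{-\lambda t}\chi(X_t).$$
By the Markov property, it is the conditional mean of $N_\infty=\lambda\int_0^\infty e^{-\lambda s}X_s\,ds$, given $V$ and the path up to time $t$. It is thus a square-integrable martingale. By Itô's formula and (9), its $i$th component has differential $\sqrt{2\epsilon}\,e^{-\lambda t}(e_i+\nabla\chi_i)\cdot dW_t$. With (F1), this shows that $\lambda\langle|N_\infty|^2\rangle$ is the right side of (10). Stationarity of the increments gives $2\langle X_s\cdot X_{s'}\rangle=\sigma^2(s)+\sigma^2(s')-\sigma^2(|s-s'|)$, and integrating this shows that it is also the left side.

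**Lemma 5.** *Let $V$ be admissible, and suppose that $D_{\rm eff}\le K\epsilon$ along a sequence $\epsilon\to0$. Then there are stationary vector fields $F_1,\dots,F_d$ such that*
$$V\cdot(e_i+F_i)=0.\tag{11}$$
*Each $F_i$ is the mean-square limit of gradients $\nabla\psi_i^m$, where $\psi_i^m$ is a smooth stationary field that has finite variance together with all its derivatives.*

*Proof.* Along the sequence choose $\lambda\to0$ with $D(\lambda)\le(K+1)\epsilon$. By (10), $\lambda\chi_i\to0$ and $\nabla\chi_i$ is bounded, both in mean square. Pass to a subsequence on which $\nabla\chi_i$ has a weak limit $F_i$.

Let $g$ be a spatial mollification of a bounded stationary field. Equation (9) gives
$$\langle g\,V\cdot(e_i+\nabla\chi_i)\rangle=\lambda\langle g\chi_i\rangle+\epsilon\langle\nabla g\cdot\nabla\chi_i\rangle\to0.$$
Such fields $g$ approximate every bounded stationary field boundedly in probability, so (11) follows. Finally, suitable convex combinations of the $\nabla\chi_i$ converge strongly. Mollifying them gives the $\psi_i^m$. ∎

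*Proof of Theorems 2 and 3 for $d=3$.* Suppose that $V(0)\ne0$ almost surely and that $D_{\rm eff}/\epsilon$ does not tend to infinity. Lemma 5 applies. Put $Z=(e_1+F_1)\times(e_2+F_2)$. This is the limit in mean of
$$(e_1+\nabla\psi_1^m)\times(e_2+\nabla\psi_2^m)=e_3+\operatorname{curl}\big(\psi_1^me_2-\psi_2^me_1+\psi_1^m\nabla\psi_2^m\big).$$
Hence $\langle Z\rangle=e_3$, and almost surely $Z$ is locally integrable and divergence-free. By (11), $V\times Z=0$. On the open set $G=\{V\ne0\}$, which has full measure, we can therefore write $Z=\beta V$, with $\beta$ stationary and locally integrable on $G$.

Let $\Phi_t$ be the flow of $V$. It preserves both volume and $G$. For a test function $f$ supported in $G$,
$$\frac d{dt}\int\beta\,(f\circ\Phi_t)=\int Z\cdot\nabla(f\circ\Phi_t)=0.$$
So $\beta$ is invariant under $\Phi_t$ almost everywhere. The same then holds for the bounded function $\beta_M=\beta\,1_{|\beta|\le M}$. Differentiating $\int\beta_M(f\circ\Phi_t)$ at $t=0$, now for an arbitrary test function $f$, shows that $\beta_MV$ is divergence-free on all of $\mathbb R^3$.

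A stationary divergence-free field of finite variance is orthogonal to each $\nabla\psi_3^m$, and hence to $F_3$. By (11),
$$\langle\beta_MV\cdot e_3\rangle=\langle\beta_MV\cdot(e_3+F_3)\rangle=0.$$
Since $|\beta_MV|\le|Z|$, letting $M\to\infty$ gives $\langle Z\cdot e_3\rangle=0$. This contradicts $\langle Z\rangle=e_3$. ∎

The example in Appendix B completes Theorem 3. It also shows that in four dimensions we need more than admissibility, so we return to the information inequality.

*Proof of Theorem 2 for $d=4$.* Suppose that $D_{\rm eff}\le K\epsilon$ along a sequence $\epsilon\to0$, and take $F$ and $\psi^m$ from Lemma 5. Constants may now depend on $K$. We first show that, for all $m$, $s$, $\ell$ and $\epsilon$,
$$\mathbb P(|X_s|>\ell/2)\le C\langle|F-\nabla\psi^m|^2\rangle+\frac C{\ell^2}\big(\langle|\psi^m|^2\rangle+\epsilon s\big).\tag{12}$$

Let $f=x+\psi^k$ and $\delta=\psi^k-\psi^m$, with $k$ large. Then
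$$X_s=[f(X_s)-f(0)]-[\psi^m(X_s)-\psi^m(0)]-[\delta(X_s)-\delta(0)].$$
For the first bracket, apply Itô's formula forwards and backwards in time and subtract, as in Lyons and Zheng [17]. By (F1) the Laplacian terms cancel. What remains is $\int_0^s(V\cdot\nabla f)(X_{s'})\,ds'$ plus half the difference of two martingale increments, each of second moment $2\epsilon s\langle|\nabla f|^2\rangle$. By (11), the integral tends to zero in mean as $k\to\infty$.

The second bracket has second moment at most $4\langle|\psi^m|^2\rangle$.

For the third, let $\mathcal M(x)$ be the supremum of the averages of $|\nabla\delta|$ over balls centred at $x$. We use the pointwise Sobolev inequality and the ergodic maximal inequality [18]:
$$|\delta(x)-\delta(y)|\le C|x-y|\,[\mathcal M(x)+\mathcal M(y)],\qquad\langle\mathcal M^2\rangle\le C\langle|\nabla\delta|^2\rangle.$$
By (F1), the third bracket is at most $|X_s|/2$ in size, except with probability $C\langle|\nabla\delta|^2\rangle$. Outside that event, $|X_s|>\ell/2$ forces one of the first two brackets to exceed $\ell/8$. Markov's inequality and the limit $k\to\infty$ give (12).

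Now fix $R\ge1$. Choose $m$ with $\langle|F-\nabla\psi^m|^2\rangle\le R^{-2}$, and then $b\ge1$ with $b^2\ge\langle|\psi^m|^2\rangle$. Neither choice depends on $\epsilon$. Take $\ell=Rb$ and $\tau=b^2/\epsilon$.

Then (12) gives $\eta\le CR^{-2}$. Also $\kappa=R^2$, so (6) gives $\langle v\rangle\le C\epsilon tb^2R^6$ for $t\ge\tau$. By (7),
$$\langle J_t\rangle\le\frac{Ct}\epsilon\big(\epsilon^2b^2R^6+R^{-1}\big).$$
Lemma 1 now gives $\liminf_{\epsilon\to0}D_{\rm eff}/\epsilon\ge cR$. For large $R$ this exceeds $K$, a contradiction. ∎

## V. Comparison with mean-field theory

In our units, the transient of [1] is $\sigma^2\sim(t/\epsilon)^{2/d}$, independently of $\Gamma_2$. It exceeds the molecular contribution $\epsilon t$ until $t_*=\epsilon^{-(d+2)/(d-2)}$.

Its prefactor cannot be right at times of order one, because (F1) gives $\sigma^2(1)\le C$ for $\epsilon\le1$. One might hope to keep the exponent and change the prefactor. Theorem 1 excludes this for the incompressible flow in every $d\ge3$. Suppose that $\sigma^2(t)$ were within constant factors of $A_\epsilon t^{2/d}$ for $1\le t\le\epsilon^{-a}$, with some fixed $a>0$. Then $A_\epsilon$ would be bounded, by the value at $t=1$. But $5/7>2/3$, and $(d-2)/(d-1)>2/d$ for $d\ge4$. So (2) or (3) would fail at $t=\epsilon^{-a}$ for small $\epsilon$.

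For $d\ge5$, the bound (2) also exceeds the predicted value itself, by a power of Pe, for $t\ge\epsilon^{-a}$ with any
$$a>\frac{2(d-1)}{d^2-4d+2}.$$
In five dimensions this threshold is $8/7$, whereas $t_*=\epsilon^{-7/3}$. For $d=3$ and $d=4$, our bounds do not exclude agreement with the prediction during a late part of the transient.

After $t_*$, the mean-field propagator spreads at the molecular rate. By Theorem 2, this underestimates the long-time diffusivity by an unbounded factor in every $d\ge3$.

Finally, the exponent $4/5$ in (3) is the Flory value $4/(d+2)$ [11]. It is obtained by letting the particle move with the velocity averaged over a region as large as its displacement. In three dimensions, and for the third moment of the maximal displacement, this estimate is thus a lower bound up to logarithms.

## VI. Summary

We have bounded the displacement in a steady incompressible Gaussian flow from below, using the information that one trajectory carries about a uniform drift. The bounds show that the mean-field description of transport in [1] does not extend to strong disorder. They also establish unbounded enhancement of diffusion in every $d\ge3$, with an exponent that tends to the mixing-length value as $d\to\infty$. In three dimensions, unbounded enhancement holds for all admissible flows that are non-zero almost everywhere, and this is false in higher dimensions.

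We do not claim that the exponents are optimal. We have not proved that $D_{\rm eff}$ stays positive as $\epsilon\to0$, and we have no rate of enhancement for $d=3$ or $4$. The powers lost in Sec. III come from trajectories that might fill out thin sheets, whose added mass far exceeds their volume. Compressible flows are not covered, because (F1) fails for them.

## Appendix A: Flow past an obstacle

We prove Lemma 2. Choose a bounded open set $O\supset\{\alpha_A\ge\alpha_0\}$ with $|O|\le2v(A)$. Each line parallel to $e_1$ meets $O$ in disjoint open intervals. Consider one of them, with endpoints $a$ and $a'=a+\rho e_1$. Both endpoints have $\alpha_A<\alpha_0$.

Pick $z$ uniformly in the ball of radius $\rho/4$ about the midpoint. This ball lies within $3\rho/4$ of each endpoint. So the direction from either endpoint to $z$ has density at most $3^d$ relative to the uniform distribution. With probability at least $1-2\cdot3^d\alpha_0=1/2$, both segments $[a',z]$ and $[z,a]$ avoid $A$.

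Send a unit current round the triangle $a\to a'\to z\to a$, and average it over these good points $z$. Sum over the intervals on the line, and integrate over all lines. The result is a compactly supported, divergence-free vector measure $u$ of total mass at most $C|O|$.

The straight sides add up to $e_1\,1_O$. The returning sides give no mass to $A$. In polar coordinates, the averaged returning side attached to an endpoint $x$ has density at most $C|y-x|^{1-d}1_{|y-x|\le\rho}$ at $y$. Hence $u$ is a function, equal to $e_1$ on $A$.

Let $\mu$ be the measure on pairs $(x,\rho)$ that counts endpoints $x$ of intervals of length $\rho$, integrated over lines. Then $\int\rho\,d\mu=2|O|$. Because the intervals on a line are disjoint, every ball satisfies
$$\int_{x\in B(y,2r)}\min(\rho,r)\,d\mu\le Cr^d.\tag{A1}$$
For $s,r\in2^{\mathbb Z}$, put
$$f_s(y)=s^{1-d}\mu\{|x-y|<s\le2\rho\},\qquad H_r=\sum_{s\le r}f_s.$$
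The density bound gives $|u|\le1_O+CH_\infty$, where $H_\infty=\sum_sf_s$.

We claim that $\int_{B(y,r)}H_r^q\le C_qr^d$ for all $y$, all $r$ and every integer $q\ge0$. The case $q=0$ is trivial. For the inductive step, expand the power and single out the largest scale, which gives $H_r^q\le q\sum_{s\le r}f_sH_s^{q-1}$. Then
$$\int_{B(y,r)}H_r^q\le q\int_{x\in B(y,2r)}\ \sum_{s\le\min(r,2\rho)}s^{1-d}\Big(\int_{B(x,s)}H_s^{q-1}\Big)d\mu\le4qC_{q-1}\int_{x\in B(y,2r)}\min(\rho,r)\,d\mu,$$
and (A1) proves the claim.

The same computation over all of $\mathbb R^d$ gives
$$\int H_\infty^q\le4qC_{q-1}\int\rho\,d\mu=8qC_{q-1}|O|.$$
Since $|O|\le2v(A)$, the lemma follows. ∎

## Appendix B: A flow with bounded enhancement

Let $d\ge4$. We use the retraction of a cubic lattice onto its two-dimensional faces, a standard map in the theory of Sobolev mappings [19].

For $x\in[-\frac12,\frac12]^d$, let $m(x)$ be the third smallest of $|x_1|,\dots,|x_d|$. Where $m>0$, set
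$$\theta_i(x)=\tfrac12\operatorname{sgn}(x_i)\min\{1,|x_i|/m(x)\}.$$
The bounded function $\zeta=\theta-x$ agrees on opposite faces of the cube, so it extends periodically. It is locally Lipschitz off the set $\{m=0\}$, with $|\nabla\theta|\le C/m$. That set has codimension three, and $m$ is comparable to the distance from it. Hence $\zeta$ belongs to $H^1$ of the torus.

Up to a null set, the cube is a union of open chambers in which the signs of the $x_i$ and the order of the $|x_i|$ are fixed. Consider a chamber with $0<|x_1|<|x_2|<\dots<|x_d|$; the others are handled by relabelling. There $\theta$ depends only on $x_1/|x_3|$ and $x_2/|x_3|$. Let $\varrho=|(x_1,x_2,x_3)|$, with radial unit vector $e_\varrho$. For any smooth $\psi$ supported in the chamber, the field
$$V_\psi=\varrho^{-2}\big[(\partial_4\psi)\,e_\varrho-(\partial_\varrho\psi)\,e_4\big]$$
is divergence-free and satisfies $V_\psi\cdot\nabla\theta=0$.

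By Vitali's theorem, almost all of the cube can be covered by disjoint closed balls, each lying in a chamber. On the $k$th ball take a standard radial bump $\psi_k$. Then $\partial_4\psi_k\ne0$ almost everywhere in that ball. Put $V=\sum_ka_kV_{\psi_k}$, with $a_k>0$ and $a_k\|V_{\psi_k}\|_{C^k}\le2^{-k}$, and extend it periodically. This field is smooth, divergence-free and non-zero almost everywhere. It satisfies $V_i=-V\cdot\nabla\zeta_i$.

The right side of (9) is now $V\cdot\nabla(\chi_i-\zeta_i)$. Multiply (9) by $\chi_i-\zeta_i$ and integrate over the torus. The advection term vanishes, and the Cauchy-Schwarz inequality leaves
$$\lambda\langle\chi_i^2\rangle+\epsilon\langle|\nabla\chi_i|^2\rangle\le\lambda\langle\zeta_i^2\rangle+\epsilon\langle|\nabla\zeta_i|^2\rangle.$$
Inserting this in (10) and letting $\lambda\to0$ gives $D_{\rm eff}\le\epsilon\,\langle|\nabla\theta|^2\rangle/d$ for every $\epsilon>0$. ∎

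## References

1. J. T. Chalker and Z. J. Wang, Phys. Rev. E **61**, 196 (2000), arXiv:cond-mat/9906299; Phys. Rev. Lett. **79**, 1797 (1997).
2. R. H. Kraichnan, Phys. Fluids **13**, 22 (1970).
3. D. S. Dean, I. T. Drummond and R. R. Horgan, arXiv:cond-mat/0012357.
4. K. Oelschläger, Ann. Probab. **16**, 1084 (1988).
5. T. Komorowski, C. Landim and S. Olla, *Fluctuations in Markov Processes* (Springer, 2012).
6. M. Avellaneda and A. J. Majda, Commun. Math. Phys. **138**, 339 (1991).
7. A. Fannjiang and G. Papanicolaou, SIAM J. Appl. Math. **54**, 333 (1994); J. Stat. Phys. **88**, 1033 (1997).
8. A. Zlatoš, Arch. Ration. Mech. Anal. **195**, 441 (2010), arXiv:0704.1163.
9. B. Tóth and B. Valkó, J. Stat. Phys. **147**, 113 (2012); G. Cannizzaro, L. Haunschmid-Sibitz and F. Toninelli, Ann. Probab. **50**, 2475 (2022).
10. S. Armstrong, A. Bou-Rabee and T. Kuusi, arXiv:2601.22142.
11. J.-P. Bouchaud and A. Georges, Phys. Rep. **195**, 127 (1990).
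12. A. Dechant, J. Phys. A **52**, 035001 (2019); Y. Hasegawa and T. Van Vu, Phys. Rev. E **99**, 062126 (2019).
13. J. Wehr and M. Aizenman, J. Stat. Phys. **60**, 287 (1990); S. Chatterjee, Ann. Probab. **47**, 2140 (2019).
14. G. W. Milton, *The Theory of Composites* (Cambridge University Press, 2002).
15. S. C. Port and C. J. Stone, J. Appl. Probab. **13**, 498 (1976).
16. J. Nash, Amer. J. Math. **80**, 931 (1958); E. A. Carlen and M. Loss, Duke Math. J. **81**, 135 (1995).
17. T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).
18. P. Hajłasz, Potential Anal. **5**, 403 (1996); N. Wiener, Duke Math. J. **5**, 1 (1939).
19. F. Hang and F. Lin, Acta Math. **191**, 55 (2003).
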